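# When Does Saturated Linear Feedback Admit Bounded Probabilistic Reachable Sets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which discrete-time linear plants can be kept in a bounded probabilistic tube by saturated linear feedback. The noise is i.i.d. with zero mean and bounded covariance, and the nominal input keeps a fixed margin from the saturation limits. For a single input, one gain achieves this for every covariance bound if and only if the plant is stabilizable and Lyapunov stable. For any number of inputs, the same condition is equivalent to the existence of an open set of such gains.

For spectral radius one, the obstruction depends on the size $d$ of the largest Jordan block on the unit circle. Take zero nominal input, Gaussian noise on the unit-circle modes and bounded noise on the stable modes. Then the time-averaged probability of every bounded set tends to zero above a finite noise level if $d=2$, and at every positive noise level if $d\ge3$. This holds for every single-input gain, and for every multi-input gain outside finitely many proper subspaces.

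## I. Introduction

Tube-based stochastic model predictive control splits the state into a nominal trajectory and an error, and tightens the constraints by a probabilistic reachable set (PRS) of the error. Under unbounded noise, tightening cannot enforce actuator limits. Karam, Tacchi-Bénard and Fiacchini [1] therefore pass a linear error feedback through the saturation and bound the resulting dynamics from the noise covariance alone. Their construction has since been embedded in a predictive controller [2] and refined by sum-of-squares certificates [3].

All three works assume a Schur open-loop matrix, and the sets of [4] also rest on open-loop contraction. This excludes integrators and undamped oscillators. It leaves open whether the restriction comes from the certificates or from the feedback structure itself.

Without noise, bounded nonlinear feedback globally stabilizes every stabilizable plant of spectral radius at most one [5]. Saturated linear feedback does so for Lyapunov stable plants [6]. In continuous time it fails for chains of three or more integrators [7], [8] and succeeds for the complex double integrator [9], where the general question is described as open. With noise, bounded variance has been studied for marginally stable plants [10], [11] and for a double integrator with a suitably tuned gain [12]. We know of no stochastic impossibility theorem for general spectra or several inputs.

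This work shows that there are three regimes for stabilizable plants of spectral radius at most one. They are set by the size $d$ of the largest Jordan block on the unit circle.

- If $d\le1$, an open set of gains yields bounded PRS for every noise covariance, provided the nominal input keeps a margin (Theorem 1).
- If $d=2$, a gain loses all bounded PRS above a finite noise level (Theorem 2).
- If $d\ge3$, it loses them at every positive noise level (Theorem 3).

The last two statements concern zero nominal input and the noise of Assumption 3. They cover every single-input gain and every multi-input gain outside finitely many proper subspaces. They need no condition on the frequencies or on resonances between them. Theorem 4 combines the three regimes into an exact replacement for the Schur assumption, for gains that must serve every covariance.

The negative results start from the fact that the fully saturated dynamics preserve volume. Probability can therefore be concentrated only in thin strips around the switching hyperplanes, and we show that these strips cannot offset the spreading caused by the noise. We borrow Nash's method [13], Moser's use of powers of a solution [14], and comparison of Dirichlet forms [15]. A noise threshold for the existence of a steady state occurs in a different model in [16].

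### A. Notation

The rows of $K$ are $K_i$, and $\rho(A)$ is the spectral radius. A matrix is Lyapunov stable if its powers are bounded. We write $|\cdot|$ for the Euclidean and induced norms and $\|\cdot\|$ for the $L^2$ norm. Translation is $\Theta_ah=h(\cdot-a)$. The unitary Fourier transform $\hat h$ takes row vectors as arguments. Positive constants $c,C$ may change from line to line.

## II. Preliminaries

### A. Definitions

**Definition 1** ([1], [17]). A set $\mathcal R$ is a (constant) *PRS* of level $\varepsilon$ if $e_0=0$ implies $\Pr\{e_k\in\mathcal R\}\ge1-\varepsilon$ for all $k$. It is a *probabilistic ultimate bound* (PUB) of level $\varepsilon$ if, for every $e_0$, this inequality holds for all large $k$.

**Definition 2.** The process $e_k$ *escapes* if, for every $e_0$ and every bounded set $\mathcal R$,
$$\lim_{T\to\infty}\frac1T\sum_{k<T}\Pr\{e_k\in\mathcal R\}=0 .$$

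An escaping process has no bounded PUB and no uniformly bounded sequence of PRS, at any level $\varepsilon<1$.

### B. Problem Statement

As in [1], the error obeys
$$e_{k+1}=Ae_k+B\big(\varphi(Ke_k+v_k)-v_k\big)+w_k, \tag{1}$$
with $e_k\in\mathbb R^n$ and nominal input $v_k\in\mathbb R^m$. The map $\varphi$ clips each component to $[-1,1]$.

**Assumption 1.** The noise is i.i.d., with $\mathbb E[w_k]=0$ and $\mathbb E[w_kw_k^\top]\preceq W$.

**Assumption 2.** The input $v_k$ is a function of the past, and $|v_{k,i}|\le\bar v$ for a fixed $\bar v\in[0,1)$.

Unlike [1], we prescribe only an upper bound on the covariance, and we reserve a margin $1-\bar v$.

**Definition 3.** A gain $K$ is *universal* if, for every $W$ and every $\varepsilon\in(0,1)$, some bounded set is a PRS and a PUB of level $\varepsilon$ for all noises and nominal inputs satisfying Assumptions 1 and 2.

When $\rho(A)\le1$, we choose coordinates $e=(x,e^s)$ in which
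$$A=\operatorname{diag}(A_c,A_s),\qquad |A_s|<1,\qquad A_c=O\exp(N).$$
Here $O$ is orthogonal, and $N$ is nilpotent and commutes with $O$. This is the multiplicative Jordan decomposition. We partition $B$, $K$ and $w$ accordingly. The largest unit-circle Jordan block has size $d$, where $N^d=0$ and $N^{d-1}\ne0$. We set $d=0$ if $A$ is Schur.

**Definition 4.** For $d\ge2$, a gain is *regular* if every row of $K_cN^{d-1}$ is nonzero.

Thus each input of a regular gain responds to the longest Jordan chains. The other gains form a union of $m$ proper subspaces. The negative results use the following setting.

**Assumption 3.** We have $\rho(A)\le1$, $d\ge2$ and $v_k=0$. The noise is i.i.d. Its component $w^c_k$ is Gaussian with mean zero and covariance $\sigma^2\bar W$, where $\bar W\succ0$ and $\sigma>0$. Its component $w_k^s$ is independent of $w^c_k$ and bounded by a constant independent of $\sigma$.

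If all eigenvalues lie on the unit circle, this covers every nondegenerate centered Gaussian noise.

## III. Existence of Bounded Probabilistic Reachable Sets

We first construct bounded sets for $d\le1$. We then derive a base obstruction for large noise and refine it to all noise levels when $d\ge3$.

### A. Lyapunov Stable Plants

**Theorem 1.** *Let $(A,B)$ be stabilizable and $A$ Lyapunov stable. There is a nonempty open set of gains with the following property. For every $W$ there is $C$ such that, under Assumptions 1 and 2, the ball of radius $C/\varepsilon$ is a PRS and a PUB of level $\varepsilon$, for all $\varepsilon\in(0,1)$.*

*Proof.* Here $A_c$ is orthogonal. Start from the classical gain $K^0=(-B_c^\top A_c,\,0)$, used with a small factor in [6]. Since $(A_c,B_c)$ is controllable, $(B_c^\top A_c,A_c)$ is observable.

Put $\delta=1-\bar v$, $y=Ke$ and $u=\varphi(y+v)-v$. Then $|u_i|\le2$ and $u_iy_i\ge\delta|y_i|-1$. Write $\mathbb E_k$ for expectation given the past. Expanding the square in (1), and using $|A_s|<1$ to absorb the terms linear in $e^s$, gives
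$$\mathbb E_k|e_{k+1}|^2\le|e_k|^2-2\delta|K^0e_k|-|e_k^s|+C_1|K-K^0|\,|e_k|+C,$$
with $C_1$ independent of $W$.

Observability gives $|e^s|+2\delta\sum_{j<n}|K^0A^je|\ge c_1|e|$. Also, $\mathbb E_k|e_{k+j}-A^je_k|^2\le C$ for $j\le n$. If $nC_1|K-K^0|<c_1/2$, summing $n$ steps yields
$$\mathbb E_k|e_{k+n}|^2\le|e_k|^2-\tfrac{c_1}2|e_k|+C .$$
Hence $Y_t=|e_{tn}|$ has conditional drift at most $-c_2<0$ whenever $Y_t\ge R_0$, for some $R_0$.

Let $D_t=|e_{tn}|-|A^ne_{tn}|\ge0$, and set
$$\Xi_t=Y_{t+1}-|A^ne_{tn}|-\min(D_t,C')$$
with $C'$ large. Then $Y_{t+1}-Y_t\le\Xi_t$, and $\Xi_t$ has bounded conditional second moment. Its conditional mean is at most $-c_2$ when $Y_t\ge R_0$.

Fix a smooth nondecreasing $\phi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $R\ge2R_0$, put $s_j=R+c_2j$. We claim that
$$\mathbb E_{tn}\,\phi(Y_{t+1}/s_j)\le\phi(Y_t/s_{j+1})+C/s_j^2 . \tag{2}$$
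This is trivial if $Y_t\ge s_{j+1}$. Otherwise,
$$Y_{t+1}/s_j\le Y_t/s_{j+1}+(\Xi_t+c_2)/s_j,$$
and we apply Taylor's formula. The first-order term has nonpositive mean, because $\phi'(Y_t/s_{j+1})\ne0$ implies $Y_t\ge R_0$. This proves (2).

Iterating (2) gives $\Pr\{Y_t\ge R\}\le\phi(Y_0/s_t)+C/R$. The first term vanishes if $e_0=0$, and for any $e_0$ once $t$ is large. Markov's inequality handles the times between multiples of $n$. ∎

### B. Reduction to the Fully Saturated Dynamics

Assumption 3 holds from here to the end of Section III-E. We first dispose of the irregular single-input gains.

**Lemma 1.** *If $m=1$ and $K$ is not regular, the error escapes.*

*Proof.* On $E=\operatorname{range}N^{d-1}$, the gain vanishes and $A_c$ acts orthogonally. Split off from $w^c_k$ an independent isotropic Gaussian on $E$. This part never affects the input. It adds to $e_k$ an independent isotropic Gaussian on $E$ whose variance is proportional to $k$. ∎

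Now let $K$ be regular. The input and $w^s$ are bounded, so all entries of $K_se_k^s$ are bounded by some $L_0$ for $k\ge k_0(e_0)$. The constant $L_0$ does not depend on $\sigma$ or $e_0$.

From now on $A,B,K,w,n$ refer to the unit-circle part. Choose $L\ge L_0+1$ with
$$|K_iA^{-1}Bs|\le L/2\qquad\text{for all } i \text{ and all } s\in\{\pm1\}^m, \tag{3}$$
and define $\mathcal S=\{x:\min_i|K_ix|\le L\}$. After time $k_0$ and outside $\mathcal S$, all inputs saturate and $x_k$ follows the chain
$$X_{t+1}=AX_t+B\operatorname{sign}(KX_t)+w_t .$$
We stop this chain at $\tau=\min\{t:X_t\in\mathcal S\}$.

**Lemma 2.** *If $\mathbb E[\tau]=\infty$ when $X_0$ is uniform on some ball outside $\mathcal S$, the error escapes.*

*Proof.* Let $\mathcal S_1$ be the part of $\mathcal S$ in the unit ball, and put $a_k=\Pr\{x_k\in\mathcal S_1\}$. The noise has a positive continuous density and the input is bounded. Hence $a_{k+1}\ge c\Pr\{e_k\in\mathcal R\}$ for bounded $\mathcal R$. For the same reason, from $\mathcal S_1$ the law of $x_{k+1}$ dominates $c$ times that of $X_0$.

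The events $\{x_k\in\mathcal S_1;\ x_{k+1},\dots,x_t\notin\mathcal S\}$ are disjoint for $k_0\le k<t$. Therefore
$$c\sum_{k_0\le k<t}a_k\Pr\{\tau\ge t-k\}\le1 .$$
Summing over $t\le2T$ gives $c\,\mathbb E[\min(\tau,T)]\sum_{k_0\le k<T}a_k\le2T$. The claim follows. ∎

We now divide the state by $\sigma$. This replaces $B,L$ by $B/\sigma,L/\sigma$ and preserves (3). The noise then has the fixed density $\psi$ of $\mathcal N(0,\bar W)$. Unless indicated otherwise, constants below depend only on $A,K,\bar W$ and an upper bound on $|B|+L$.

### C. Energy Bounds

The next lemma removes the feedback from the estimates. It is stated for linear projections of the state, which are needed in Section III-E.

Let $\Pi:\mathbb R^n\to\mathbb R^{n'}$ be linear and onto. Call input $i$ *active* if $K_iA^{-1}=\ell_i\Pi$ for some row vector $\ell_i$. Let
$$\mathcal D=\{\zeta:|\ell_i\zeta|\le L\text{ for some active }i\}.$$
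For $\zeta\notin\mathcal D$, put $\Phi(\zeta)=\zeta+\Pi Bs$. Here $s_i=\operatorname{sign}(\ell_i\zeta)$ for active $i$, and the other $s_i\in\{\pm1\}$ are fixed.

By (3), $\Phi$ preserves the active signs, and its image avoids each active strip $\{|\ell_i\zeta|\le L/2\}$. Thus $\Phi$ is injective and preserves volume. Let $\Phi_*h$ equal $h\circ\Phi^{-1}$ on the image and zero elsewhere.

**Lemma 3.** *Suppose that measurable functions $h,h'$ satisfy*
$$\int_{\mathcal D}h^2+\int\|h'-\Theta_{\Pi w}\Phi_*h\|^2\,\psi(w)\,dw\le\mathcal E. \tag{4}$$
*Then, with $C$ independent of $\Pi$,*
$$\|h'-h\|^2\le C\mathcal E,\qquad \|h'-\Theta_{\Pi a}h'\|^2\le C\mathcal E\quad\text{for }|a|\le1. \tag{5}$$

*Proof.* For every $w$,
$$\|h'-\Theta_{\Pi a}h'\|\le\|h'-\Theta_{\Pi w}\Phi_*h\|+\|h'-\Theta_{\Pi(w-a)}\Phi_*h\|.$$
Average over $|w-a/2|\le1/2$, and use $\psi\ge c$ on the unit ball. This proves the second bound, which extends to any bounded set of $a$ by the triangle inequality. Together with (4), it gives $\|h'-\Phi_*h\|^2\le C\mathcal E$.

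On each of the at most $2^m$ sign regions outside $\mathcal D$, we have $h(\zeta)=\Phi_*h(\zeta+\Pi Bs)$. So $h-h'$ has squared norm at most $C\mathcal E$ there.

On an active strip $\{|\ell_i\zeta|\le L/2\}$, the function $\Phi_*h$ vanishes, so $h'$ has squared norm at most $C\mathcal E$ there. Two translates of this strip, by vectors $\pm\Pi a$ with $|a|\le CL$, cover $\{|\ell_i\zeta|\le L\}$. Hence $\int_{\mathcal D}h'^2\le C\mathcal E$, while $\int_{\mathcal D}h^2\le\mathcal E$. ∎

For a row vector $\xi$ and an integer $r$, define
$$|\xi|_r^2=\sum_{l<d}r^{2l+2}|\xi N^l|^2 .$$

**Lemma 4.** *There is $r_0$ such that, if $r\ge r_0$ and $|\xi|_r\ge1$, all complex numbers $a_0,\dots,a_{r-1}$ satisfy*
$$\max_j|a_j|^2\le Cr\Big(\sum_{j<r-1}|a_{j+1}-a_j|^2+\sum_{j<r}\min(1,|\xi A^j|^2)\,|a_j|^2\Big).$$

*Proof.* We have $|\xi A^j|=|\xi\exp(jN)|$. The vector $\xi\exp(jN)$ is a polynomial in $j/r$ with coefficients $r^l\xi N^l/l!$, for $l<d$.

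Any half of the indices contains $d$ points at mutual distance at least $cr$. By Lagrange interpolation, one of them has $|\xi A^j|\ge c|\xi|_r/r\ge c/r$. Consequently, at least half of all indices satisfy this bound.

For one of these indices, $|a_j|^2$ is at most $Cr$ times the second sum. By Cauchy–Schwarz, $|a_j-a_{j'}|^2$ is at most $r$ times the first sum for every $j'$. ∎

The following Hardy-type inequality says that the switching strips are thin. The case $d=2$ is critical.

**Proposition 1.** *Let $h\in L^2(\mathbb R^n)$ satisfy $\|h-h\circ A^{-1}\|^2\le\mathcal E$, and $\|h-\Theta_ah\|^2\le\mathcal E$ for $|a|\le1$. Then, for all $i$, $t\in\mathbb R$ and $\Delta\ge1$,*
$$\int_{|K_ix-t|\le\Delta}h^2\le C\Delta^{2/d}\mathcal E. \tag{6}$$

*Proof.* Put
$$G(\xi)=|\hat h(\xi A)-\hat h(\xi)|^2+\min(1,|\xi|^2)\,|\hat h(\xi)|^2 .$$
Plancherel's theorem and averaging over $a$ give $\int G\le C\mathcal E$.

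The map $\xi\mapsto\xi A$ preserves volume and the function $\omega(\xi)=|\xi N^{d-1}|$. For $0<\omega\le1$, set $r=\lceil r_0\omega^{-1/d}\rceil$, so that $|\xi|_r\ge1$. Suppose that a weight $U\ge0$ satisfies
$$\sum_{j<r}U(\xi A^j)\le C/r. \tag{7}$$
Averaging along orbits and applying Lemma 4 with $a_j=\hat h(\xi A^j)$ gives
$$\int_{\omega\le1}U|\hat h|^2=\int_{\omega\le1}\frac1r\sum_{j<r}U(\xi A^j)|\hat h(\xi A^j)|^2\le C\int_{\omega\le1}\frac1r\sum_{j<r}G(\xi A^j)\le C\mathcal E. \tag{8}$$

The weight $\omega^{2/d}$ satisfies (7). Moreover, $\omega>1$ implies $|\xi|\ge c$. Hence the part of $h$ with frequencies $\omega>1/\Delta$ has squared norm at most $C\Delta^{2/d}\mathcal E$.

Let $h_0$ be the remaining part. The Fourier transform of its restriction to a hyperplane $\{K_ix=t'\}$ is an integral of $\hat h_0$, times a phase, along lines $\xi(s)=\xi_0+sK_i$. By Cauchy–Schwarz, for any positive $U$ with $\int_{\omega\le1}U|\hat h|^2\le C\mathcal E$,
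$$\int_{K_ix=t'}h_0^2\le C\mathcal E\,\sup_{\xi_0}\int_{\omega(\xi(s))\le1/\Delta}\frac{ds}{U(\xi(s))}.$$
It suffices to bound the supremum by $C\Delta^{2/d-1}$ and then integrate over $t'$.

Parametrize each line so that $\omega$ is smallest at $s=0$. Regularity of $K$ gives $\omega(\xi(s))\ge c|s|$. For $d\ge3$, the choice $U=\omega^{2/d}$ gives the required bound.

For $d=2$, take
$$U=\omega^{5/4}|\xi|^{-1/2}+\min(1,|\xi|^2).$$
We have $|\xi A^j|=|\xi+j\xi N|\ge c\,\omega\,(1+|j-j_0|)$ for some real $j_0$. The orbit sum of the first term of $U$ is therefore at most $C\omega^{3/4}r^{1/2}\le C/r$, so (8) applies to it. The second term is controlled by $G$.

On a line, only $|s|\le C$ contributes. Put $b=|\xi_0|$.

- If $|s|\ge b/(2|K_i|)$, then $U\ge c|s|^{3/4}$.
- If $|s|<b/(2|K_i|)$ and $b\ge1$, then $U\ge c$.
- If $|s|<b/(2|K_i|)$ and $b<1$, then $U\ge c(|s|^{5/4}b^{-1/2}+b^2)$.

In each case $\int ds/U\le C$. In the last case this follows from the substitution $s=b^2s'$. ∎

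### D. Base Obstruction: Large Noise

Let $X_0$ have the uniform density $p_0$ on a unit ball outside $\mathcal S$, and suppose that $\mathbb E[\tau]<\infty$. Let $T$ be the push-forward, under $x\mapsto Ax+B\operatorname{sign}(Kx)$, of the part of a density outside $\mathcal S$. Put $\mathcal Pp=\psi*Tp$.

The occupation density $\nu=\sum_{t\ge0}\mathcal P^tp_0$ is integrable and positive, and $\nu\ge\mathcal P\nu$. Its restriction to $\mathcal S$ is the density of $X_\tau$. Define
$$\alpha=1-\frac1{100\,nd},\qquad \kappa=\int_{\mathcal S}\nu^\alpha .$$
For an event $E$ determined by $H$ steps of the chain, let $\nu_E$ be the density of $\int\nu(x)\Pr_x\{E,\ X_H\in\cdot\}\,dx$.

**Proposition 2.** *If $\mathbb E[\tau]<\infty$, then $c\le\kappa<\infty$. Moreover, let $H,\beta\ge1$. Suppose that on $E$ we have $\tau=H$ and $|w_t|\le\beta$ for $t<H$, and that $\Pr_x\{E\}\le\mu$ for all $x$. Then*
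$$\int\nu_E^\alpha\le C\mu^\alpha\beta^2H^{2.01}\kappa. \tag{9}$$
*The constants do not depend on $p_0$.*

*Proof.* Since $|A^j|\le C(1+j)^{d-1}$, we have
$$|X_\tau|^{1/d}\le C(p_0)\Big(1+\sum_{t<\tau}(1+|w_t|)\Big).$$
The right side has finite mean by Wald's identity. Hölder's inequality then gives $\kappa<\infty$, because $\alpha/(d(1-\alpha))>n$.

Put $f=\nu^\alpha$ and $g=\nu^{\alpha/2}$. For $a>0$ and $b\ge0$,
$$a^\alpha+\alpha a^{\alpha-1}(b-a)-b^\alpha\ge(1-\alpha)(a^{\alpha/2}-b^{\alpha/2})^2 .$$
Indeed, for $a=1$ this is the arithmetic–geometric mean inequality $\alpha b+2(1-\alpha)b^{\alpha/2}\ge(2-\alpha)b^\alpha$.

Take $a=\nu(z)$ and $b=T\nu(z-w)$, and average over $w$. The map defining $T$ is injective and preserves volume, so $T$ commutes with positive powers. Since $\nu\ge\mathcal P\nu$, we obtain
$$F(z):=f(z)-\mathcal Pf(z)\ge(1-\alpha)\int\big(g(z)-Tg(z-w)\big)^2\psi(w)\,dw .$$
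Iteration gives $f\ge\sum_t\mathcal P^tF$. The chain reaches $\mathcal S$ almost surely from almost every point, since $\nu$ is positive and $\tau$ is finite. Integrating over $\mathcal S$ therefore yields $\int F\le\kappa$.

Thus (4) holds with $\Pi=I$, $h=g\circ A^{-1}$, $h'=g$ and $\mathcal E=C\kappa$. The bounds (5) pass to the truncations $(g-\eta)_+$, which lie in $L^2$ because $\nu$ is integrable. Applying Proposition 1 and letting $\eta\downarrow0$ gives
$$\|g-g\circ A^{-1}\|^2\le C\kappa,\qquad\int_{|K_ix-t|\le\Delta}g^2\le C\Delta^{2/d}\kappa. \tag{10}$$
A strip of fixed width contains the support of $p_0$, and $g^2\ge p_0^\alpha$. Hence $\kappa\ge c$.

To prove (9), tile $\mathbb R^n$ by unit cubes $Q$ and put $m_Q=\int_{Q\setminus\mathcal S}\nu$. On $E$ we have $|X_H-A^HX_0|\le C\beta H^d$. The contribution of $Q$ to $\nu_E$ therefore has mass at most $\mu m_Q$ and lies in a ball of radius $C\beta H^d$. By Hölder's inequality, the integral of its $\alpha$-th power is at most $C(\mu m_Q)^\alpha\beta H^{0.01}$.

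This contribution vanishes unless $|K_iA^Hx|\le C\beta H^d$ on $Q$ for some $i$. Also, $\nu\ge\mathcal P\nu\ge c\,m_Q$ on $AQ$. Summing over the contributing cubes,
$$\sum_Q m_Q^\alpha\le C\sum_i\int_{|K_iz|\le C\beta H^d}(g\circ A^{1-H})^2\le C\beta H^2\kappa .$$
The last step uses (10) and its consequence $\|g\circ A^{1-H}-g\|^2\le CH^2\kappa$. Subadditivity of $t\mapsto t^\alpha$ now gives (9). ∎

**Theorem 2.** *Let Assumption 3 hold, and let $K$ be regular or $m=1$. There is a finite $\sigma_0$ such that the error escapes for all $\sigma>\sigma_0$.*

*Proof.* By Lemma 1 we may take $K$ regular. For $\sigma\ge1$, the rescaled $B$ and $L$ are bounded, so the constants are uniform in $\sigma$.

Suppose that $\mathbb E[\tau]<\infty$. Let $E_j$ be the event that $\tau=1$ and $2^{j-1}<|w_0|\le2^j$, with no lower bound for $j=0$. The strips have width proportional to $L$, so
$$\Pr_x\{E_j\}\le CL\,2^{jn}\exp(-c4^j).$$
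On $\mathcal S$ we have $\nu=\sum_j\nu_{E_j}$. Hence (9) gives $\kappa\le CL^\alpha\kappa$.

The rescaled $L$ tends to zero as $\sigma\to\infty$. For large $\sigma$ this contradicts $0<\kappa<\infty$, and Lemma 2 applies. ∎

### E. Refined Obstruction: Arbitrary Noise

For fixed $\sigma$, one step no longer provides a small factor in (9). We obtain one over many steps, by showing that the relevant probabilities decay faster than $H^{-2.01}$. The difficulty is that the feedback keeps switching during these steps.

Let $V$ be a space of row vectors containing a row of $K$, and let the rows of $\Pi$ be an orthonormal basis of $V$. From a deterministic $\zeta_H$, define
$$\zeta_j=\zeta_{j+1}+\Pi A^j(Bs_j+w_{H-1-j}),\qquad j=H-1,\dots,0. \tag{11}$$
If $K_iA^{-j-1}=\ell\,\Pi$ for some $\ell$, set $s_{j,i}=\operatorname{sign}(\ell\zeta_{j+1})$, and kill the chain if $|\ell\zeta_{j+1}|\le L$. All other signs are prescribed deterministically. Each step is of the type in Lemma 3, with projection $\Pi A^j$.

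**Lemma 5.** *Let $d\ge3$ and $R\ge1$. Uniformly in $\zeta_H$ and in the prescribed signs, the probability that (11) survives and ends with $|\zeta_0|\le R$ is at most $C_VR^nH^{-2.2}$.*

*Proof.* Constants in this proof may depend on $V$, and we may assume that $H$ is large. For $j<H$, let $q_j$ be the density of the surviving $\zeta_j$. Put $g_j=q_j^5$ and $I_j=\int q_j^{10}$.

Convexity of $b\mapsto b^5$ gives, for $a,b\ge0$,
$$b^{10}-a^{10}-10a^9(b-a)\ge(b^5-a^5)^2 .$$
Apply this with $a=q_j(\zeta)$ and $b=\Phi_*q_{j+1}(\zeta-\Pi A^jw)$, whose average over $w$ is $a$. Integration shows that (4) holds for $h=g_{j+1}$ and $h'=g_j$, with $\mathcal E_j=I_{j+1}-I_j$. In particular, $I_j$ is nondecreasing in $j$. By Lemma 3 and Plancherel's theorem,
$$\int\Big(|\hat g_{j+1}-\hat g_j|^2+\min(1,|\eta\Pi A^j|^2)\,|\hat g_j|^2\Big)\,d\eta\le C\mathcal E_j. \tag{12}$$

We will prove that
$$I_0^{1/9}\le CH^{-2.45}(\log H)^C. \tag{13}$$
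The lemma follows from (13), since Hölder's inequality bounds the probability by $CR^nI_0^{1/10}$.

We may assume $I_0\ge H^{-27}$. The first Gaussian step gives $I_{H-1}\le CH^C$. Hence there is an interval of at least $cH/\log H$ indices on which $I\le I_j\le2I$, for some $I$.

Divide this interval into blocks of length $r=\lceil H^{0.49}\rceil$. At least half of the blocks are *good*, meaning that the sum of $\mathcal E_j$ over the block is at most $CIr\log H/H$. Let $j$ be the first index of a good block. Lemma 4 and (12) give
$$\int_{|\eta\Pi A^j|_r\ge1}|\hat g_j|^2\le C\,I\,\frac{r^2\log H}{H}\le\frac I2 .$$

Let $D(j)$ be the determinant of the quadratic form $\eta\mapsto|\eta\Pi\exp(jN)|_r^2$. The remaining frequencies fill an ellipsoid of volume at most $CD(j)^{-1/2}$. On it,
$$|\hat g_j|\le C\int q_j^5\le CI^{4/9},$$
by interpolation between $\int q_j\le1$ and $\int q_j^{10}\le2I$. Therefore
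$$I^{1/9}\le CD(j)^{-1/2}. \tag{14}$$

The function $D$ is a polynomial in $j$ of degree at most $2nd$. Among the first indices of good blocks there are $2nd+1$ points at mutual distance at least $cH/\log H$. By Lagrange interpolation, one of them satisfies
$$D(j)\ge c(\log H)^{-C}\max_{[0,H]}D .$$
It remains to show that $\max D^{1/2}\ge cH^{2.45}$.

Put $n_l=\dim(VN^l)$. Since $V$ contains a row $K_i$ with $K_iN^{d-1}\neq0$, we have $n_0\ge n_1\ge n_2\ge1$. Take a basis adapted to the kernels of $\xi\mapsto\xi N$ and $\xi\mapsto\xi N^2$ on $V$. Writing the Gram determinant as a product of successive squared distances gives
$$D(0)^{1/2}\ge cr^{n_0+n_1+n_2}.$$
This is at least $cr^5$, except in two cases.

- If $n_0=1$, then $D(H)^{1/2}\ge cr|K_i\exp(HN)|\ge crH^2$.
- If $n_0=2$ and $n_1=1$, then $V$ is spanned by $K_i$ and a vector $\xi$ with $\xi N=0$. Hence $D(H)^{1/2}\ge cr\cdot r^2|K_i\exp(HN)N|\ge cr^3H$.

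Each of these three bounds is at least $cH^{2.45}$. Together with (14) and $I_0\le2I$, this proves (13). ∎

We now show that, on one of $n$ time scales, the switching depends only on a projection of the kind covered by Lemma 5.

**Theorem 3.** *Let Assumption 3 hold with $d\ge3$, and let $K$ be regular or $m=1$. Then the error escapes for every $\sigma>0$.*

*Proof.* By Lemma 1 we may take $K$ regular. Fix $\sigma$, and suppose that $\mathbb E[\tau]<\infty$ for every $p_0$ as in Section III-D.

We will choose horizons $0=H_0<H_1<\dots<H_n$. Put $\beta_l=H_l^{0.01}$ and $M_l=C\beta_lH_l^d$. The constant is chosen so that, if the last $H_l$ noises before $\tau$ are bounded by $\beta_l$, then
$$|K_i(X_{\tau-j}-A^{j'-j}X_{\tau-j'})|\le M_l\qquad(0\le j,j'\le H_l). \tag{15}$$
We split the paths of the stopped chain into three classes and bound the contribution of each to $\kappa$.

*Paths with a large noise.* These have $\tau\ge H_n$ and, for some $l\ge1$, one of the last $H_l$ noises exceeds $\beta_l$. Split according to the dyadic size $\beta$ of the largest such noise, and apply (9) with $H=H_l$ and $\mu=CH_l\exp(-c\beta^2)$. The contribution of level $l$ is at most $\theta(H_l)\kappa$, where $\theta(H)\to0$ as $H\to\infty$.

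*Other paths with $\tau\ge H_n$.* Define
$$Z_l=\{(i,j):0\le j\le H_l,\ |K_iX_{\tau-j}|\le L+M_l\},\qquad V_l=\operatorname{span}\{K_iA^{-j}:(i,j)\in Z_l\}.$$
These $n+1$ spaces are nested, and $V_0$ contains a row of $K$. Hence $V_{l-1}=V_l$ for some $l\ge1$. Let $E_l$ be the event that this equality holds and that the noise bounds hold at levels $l-1$ and $l$. It depends only on the last $H=H_l$ steps.

Start those steps at $x$, and fix the value of $Z_{l-1}$. This determines $V=V_{l-1}$, and the number of possible values depends only on $H_{l-1}$ and $m$.

On $E_l$, if $K_iA^{-j}\notin V$ and $j\le H$, then $(i,j)\notin Z_l$. By (15), the sign of $K_iX_{H-j}$ is then the sign of $K_iA^{H-j}x$, which is deterministic. Every other sign is a function of $\zeta_j=\Pi A^jX_{H-j}$. Thus, on this event, $\zeta_j$ coincides with a surviving chain (11).

Moreover, (15) at level $l-1$ gives $|K_iA^{-j}X_H|\le L+2M_{l-1}$ for $(i,j)\in Z_{l-1}$. These functionals span $V$, so $|\zeta_0|\le R(H_{l-1})$. Lemma 5 and a union bound yield
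$$\Pr_x\{E_l\}\le C(H_{l-1})\,H_l^{-2.2}\qquad\text{for all }x .$$
Since $\alpha\ge0.99$, (9) bounds the contribution of $E_l$ by $C(H_{l-1})H_l^{-0.1}\kappa$.

Choose $H_1,\dots,H_n$ successively, each large compared with the preceding one. The first two classes then contribute at most $\kappa/2$. This choice does not depend on $p_0$.

*Paths with $\tau<H_n$.* Pick $x^*$ with $K_iA^jx^*\ne0$ for all $i$ and all $j\le H_n$, and center $p_0$ at $\lambda x^*$. For large $\lambda$, stopping before $H_n$ requires a noise of size at least $c\lambda$. Here constants may depend on $H_n$ and $x^*$.

The paths whose largest noise has dyadic size $\beta\ge c\lambda$ have mass at most $C\exp(-c\beta^2)$ and end in a ball of radius $C\beta$. By Hölder's inequality, their total contribution to $\kappa$ tends to zero as $\lambda\to\infty$.

We conclude that $\kappa\le\kappa/2+o(1)$ as $\lambda\to\infty$. This contradicts the uniform bound $c\le\kappa<\infty$ of Proposition 2. Hence $\mathbb E[\tau]=\infty$ for some $p_0$, and Lemma 2 applies. ∎

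### F. Characterization of Universal Gains

We return to the full system (1).

**Theorem 4.** *Fix $\bar v\in[0,1)$. For any number of inputs, the following are equivalent.*

*(a) The pair $(A,B)$ is stabilizable and $A$ is Lyapunov stable.*

*(b) The universal gains contain a nonempty open set.*

*(c) The universal gains are not contained in a finite union of proper subspaces.*

*For $m=1$, these are also equivalent to the existence of a single universal gain.*

*Proof.* Theorem 1 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails.

If $A$ has an eigenvalue outside the closed unit disk, or an uncontrollable one on the unit circle, take zero noise, zero nominal input and a large initial component along that mode. Bounded inputs cannot reduce this component. No gain then has a bounded PUB.

Otherwise $\rho(A)=1$ and $d\ge2$. The noise of Assumption 3 with $w^s=0$ satisfies Assumption 1 for some $W$. By Theorem 2, no regular gain is universal, and no gain at all is universal if $m=1$. ∎

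**Remark 1.** For $d\ge3$, restricting to one fixed $W\succ0$ does not help. The class of Assumption 1 then contains the noise of Theorem 3 for small $\sigma$. No choice of set shape or certificate can produce a bounded tube for the gains covered by that theorem.

## IV. Numerical Example

The double integrator shows that the cases $d=2$ and $d\ge3$ are different. Consider
$$q_{k+1}=q_k+u_k+w_{2,k},\qquad p_{k+1}=p_k+q_{k+1}+w_{1,k},$$
where $(w_1,w_2)\sim\mathcal N(0,\sigma^2I)$. Take $u=\varphi(y)$ with $y=-\gamma q-\gamma^2p$ and $0<\gamma\le1/2$. Theorem 2 gives a finite level $\sigma_0(\gamma)$ above which the error escapes.

For a lower bound on this level, we use the classical Lur'e function. Let $\Psi'=\varphi$ with $\Psi(0)=0$. Since $\varphi$ is nondecreasing and 1-Lipschitz,
$$\Psi(y_k)-\Psi(y_{k-1})\le u_k(y_k-y_{k-1})-\tfrac12(u_k-u_{k-1})^2 .$$
With $\chi_k=\gamma w_{2,k}+\gamma^2w_{1,k}$, we have
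$$y_k-y_{k-1}=-\gamma u_{k-1}-\gamma^2q_k-\chi_{k-1}.$$
Compare $u_k$ with its value when the last noise is zero. The Lipschitz property then gives $|\mathbb E[u_k\chi_{k-1}]|\le2\gamma^2\sigma^2$. Also,
$$\mathbb E[q_{k+1}^2-q_k^2]=2\mathbb E[u_kq_k]+\mathbb E[u_k^2]+\sigma^2 .$$
Hence $\mathcal V_k=\Psi(y_k)+\gamma^2q_{k+1}^2/2\ge0$ satisfies
$$\mathbb E[\mathcal V_k-\mathcal V_{k-1}]\le-\tfrac\gamma2\mathbb E[u_{k-1}^2]+\tfrac52\gamma^2\sigma^2 .$$
The long-run average of $\Pr\{|y_k|>1\}$ is therefore at most $5\gamma\sigma^2$. In addition, $\Pr\{|\chi_k|>1\}\le\gamma\sigma^2$.

If $|y_k|$, $|y_{k+1}|$ and $|\chi_k|$ are all at most one, the state at time $k+1$ lies in the bounded set
$$\mathcal R=\{|y|\le1,\ |q|\le4/\gamma^2\}.$$
Its long-run average probability is thus at least $1-11\gamma\sigma^2$.

Suppose that this number is positive. The transition density is continuous and positive, so the chain has an invariant law, to which it converges in total variation [18]. Then $\mathcal R$ is a PUB of every level above $11\gamma\sigma^2$. For example, $\sigma=1$ and $\gamma=0.01$ give a PUB of level $0.2$. In general,
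$$(11\gamma)^{-1/2}\le\sigma_0(\gamma)<\infty .$$
Each noise level is tolerated by some gain, but no gain tolerates all of them. For a single-input triple integrator, Theorem 3 shows that no gain tolerates any positive level.

## V. Conclusion

With a margin on the nominal input, a saturated linear tube can serve every noise covariance exactly when the plant is stabilizable and Lyapunov stable. This holds for the existence of one gain in the single-input case, and for the existence of an open set of gains in general. Under Assumption 3, and for regular or single-input gains, a Jordan block of size two imposes a finite noise threshold and a larger block leaves no tolerance at all.

Three questions are not settled here. The first is which irregular multi-input gains succeed. The second is whether Theorems 2 and 3 persist under unbounded noise on the stable modes. The third is which plants with $d=2$, beyond the double integrator, admit a positive threshold.

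## References

[1] C. Karam, M. Tacchi-Bénard and M. Fiacchini, "Probabilistic reachable set estimation for saturated systems with unbounded additive disturbances," arXiv:2504.03443, 2025.

[2] C. Karam, M. Tacchi-Bénard and M. Fiacchini, "A stochastic tube-based MPC framework with hard input constraints," arXiv:2602.19867, 2026.

[3] C. Karam, M. Fiacchini and M. Tacchi-Bénard, "Beyond ellipsoids: Semialgebraic tightening for chance constraints under actuator saturation," arXiv:2607.19639, 2026.

[4] J. Köhler and M. N. Zeilinger, "Predictive control for nonlinear stochastic systems: Closed-loop guarantees with unbounded noise," arXiv:2407.13257.

[5] Y. Yang, E. D. Sontag and H. J. Sussmann, "Global stabilization of linear discrete-time systems with bounded feedback," *Syst. Control Lett.*, vol. 30, 1997.

[6] X. Bao, Z. Lin and E. D. Sontag, "Finite gain stabilization of discrete-time linear systems subject to actuator saturation," *Automatica*, vol. 36, 2000.

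[7] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *Int. J. Control*, vol. 10, 1969.

[8] H. J. Sussmann and Y. Yang, "On the stabilizability of multiple integrators by means of bounded feedback controls," *Proc. IEEE CDC*, 1991.

[9] Y. Chitour, "Stabilisation of the complex double integrator by means of a saturated linear feedback," arXiv:2104.06302, 2021.

[10] A. A. Stoorvogel, A. Saberi and S. Weiland, "On external semi-global stochastic stabilization of linear systems with input saturation," *Proc. ACC*, 2007.

[11] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem and J. Lygeros, "Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[12] A. A. Stoorvogel and A. Saberi, "On external semi-global stochastic stabilization of a double integrator with input saturation," *Proc. IEEE CDC*, 2008.

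[13] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[14] J. Moser, "On Harnack's theorem for elliptic differential equations," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[15] P. Diaconis and L. Saloff-Coste, "Comparison theorems for reversible Markov chains," *Ann. Appl. Probab.*, vol. 3, 1993.

[16] M. Hairer, "How hot can a heat bath get?" *Comm. Math. Phys.*, vol. 292, 2009.

[17] E. Kofman, J. A. De Doná and M. M. Seron, "Probabilistic set invariance and ultimate boundedness," *Automatica*, vol. 48, 2012.

[18] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.
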